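# The optimal convergence factor of TVL1-L2 alternating minimization for sparse images and partial Fourier data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang and Yin bounded the eventual q-linear factor of their alternating algorithm for the penalized TVL1-L2 model by a quantity that depends on the unknown solution. We determine the worst-case factor for sparse images. Fix the sampling ratio δ, the fidelity weight λ and the penalty parameter β, and consider real periodic images with N pixels whose sparsity s in the gradient and the Haar basis satisfies log N ≪ s ≪ N/log⁵N. Among symmetric sampling patterns that recover these images and give unique penalized solutions, the best worst-case factor tends to max{1 − δλ/(λ+5β), 9β/(λ+9β)}. An explicit random pattern attains it, from every starting point and after an explicit number of iterations. The upper bound extends to compressible images and small noise. With continuation, the number of iterations per digit is independent of N. For arbitrary data, we also show that the ratio of successive errors has a limit, and we compute its worst case when the minimizer is unique.**

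***Index Terms*—compressive sensing, MRI reconstruction, total variation, alternating minimization, linear convergence, variable density sampling.**

## I. Introduction

Consider a real $n\times n$ image $\bar u\in\mathbb R^N$, $N=n^2\ge4$, observed through $f_p=\mathcal F_p\bar u+\omega$. Here $\mathcal F_p$ consists of the rows of the unitary Fourier matrix $\mathcal F$ indexed by a pattern $\Omega\subset\mathbb Z_n^2$, and $\omega$ is noise. A standard reconstruction [11] solves the TVL1-L2 model

$$\min_u\ \sum_i\|D_iu\|+\tau\|\Psi^\top u\|_1+\frac\lambda2\|\mathcal F_pu-f_p\|^2, \tag{1}$$

where $D_iu\in\mathbb R^2$ is the periodic forward difference gradient at pixel $i$, $\Psi$ is a real orthogonal matrix, and $\tau,\lambda>0$. Building on [17], Yang, Zhang and Yin [19] replace (1) by the penalty problem

$$\min_{z,\mathbf w,u}\ \sum_i\Big(\|\mathbf w_i\|+\frac\beta2\|\mathbf w_i-D_iu\|^2\Big)+\tau\|z\|_1+\frac\beta2\|z-\Psi^\top u\|^2+\frac\lambda2\|\mathcal F_pu-f_p\|^2 \tag{2}$$

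with $\beta>0$, and minimize alternately in $(z,\mathbf w)$ and in $u$. Their main result [19, Theorem 3.5] says that, after an unspecified number $K$ of iterations, each iteration multiplies the error by at most

$$\sqrt{\rho((T^2)_{EE})}. \tag{3}$$

The matrix $T$ is recalled in Section II, and $E$ is an index set determined by the limit.

The bound (3) does not tell how the speed depends on the size of the image or on the samples. Nor is it shown to be less than one. The remark in [19] that $\rho(T^2)<1$ for $\tau>0$ fails as soon as a frequency is missing (Section II-B).

### A. Known convergence rates

The algorithm is a proximal gradient method for a group lasso problem. Error bounds [16], [5] therefore give linear convergence on every instance, with an unquantified, instance-dependent factor. Liang, Fadili and Peyré [10] obtain local rates that account for the curvature of the norm, assuming nondegeneracy and restricted injectivity. For the lasso, see also [15]. Gil Torres, Jacobs and Zhang [7], extending [4], give a local rate for ADMM in isotropic TV reconstruction from Fourier data. It is expressed through a principal angle that depends on the solution.

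The closest global result is due to Xiao and Zhang [18]. Under a restricted eigenvalue condition, they show that proximal gradient iterates for the lasso stay sparse and converge linearly, provided that each stage starts from a sparse, nearly optimal point. We use their idea of keeping the iterates sparse. Agarwal, Negahban and Wainwright [1] prove linear convergence up to statistical precision.

For analysis models that include wavelets plus gradient, Neyra-Nesterenko and Adcock [13] approach the true image, down to the level of noise and model error, in $O(\sqrt{N/s})$ accelerated iterations per digit. Here $s$ is the order of a null space property. For the orders known for Fourier sampling, this count grows with $N$ even at a fixed sampling ratio.

To our knowledge, no earlier work evaluates the worst-case factor for Fourier data or finds the pattern that minimizes it.

### B. A factor independent of the image size

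Our main result, Theorem 4.2, concerns the Haar basis, fixed $\tau,\lambda,\beta,\delta$, and images of sparsity $s$ with $\log N\ll s\ll N/\log^5N$. Consider symmetric patterns with at most $\delta N$ samples that recover these images and give (2) a unique solution. The smallest worst-case factor among them tends to

$$\max\Big\{1-\frac{\delta\lambda}{\lambda+5\beta},\ \frac{9\beta}{\lambda+9\beta}\Big\}. \tag{4}$$

The lower bound applies to every such pattern, random or not. The upper bound is attained by one random pattern for all the images at once. Theorem 4.3 gives the corresponding limit for any positive continuous even sampling density, supplemented by $o(N)$ samples concentrated at low frequencies.

Two deterministic results support this. Theorem 3.1 sharpens (3) on every instance. Theorem 3.2, under a restricted eigenvalue condition and a sparsity bound, makes both $K$ and the factor explicit for an arbitrary starting point. Neither assumes nondegeneracy.

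### C. Notation

The symbol $\top$ denotes the adjoint, $\|\cdot\|$ the Euclidean norm, and $\rho$ the spectral radius, taken as zero for an empty matrix. We write $\|d\|_B^2=d^\top Bd$ for $B\succeq0$. Logarithms are natural. All patterns are symmetric, $\Omega=-\Omega$, so that $\Pi=\mathcal F_p^\top\mathcal F_p$ is a real orthogonal projector and the iterates of [19] are real.

Let $H=(\Psi^\top;D_1;\dots;D_N)$ and $v=(z;\mathbf w)\in\mathbb R^{3N}$. We divide $v$ into blocks $v_i$: $N$ scalar blocks of weight $t_i=\tau$, and $N$ planar blocks of weight $t_i=1$. The matching row blocks of $H$ are $H_i$. Put

$$R(v)=\sum_it_i\|v_i\|,\qquad \operatorname{wt}(v)=\sum_{v_i\ne0}t_i^2 .$$

An image $u$ is *$s$-sparse* if $\operatorname{wt}(Hu)\le s$. For $\tau=1$, this weight counts the nonzero gradients and wavelet coefficients.

### D. Organization

Section II recalls the algorithm and eliminates $u$. Section III states the deterministic results, and Section IV treats sampling. Section V concludes. The proofs are in the appendices.

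## II. Basic algorithm and reduced problem

### A. The alternating algorithm

Let $\eta=\lambda/\beta$, $b=\operatorname{Re}\mathcal F_p^\top f_p$ and $M=H^\top H+\eta\Pi\succeq I$. The shrinkage

$$S(h)_i=(\|h_i\|-t_i/\beta)_+\,h_i/\|h_i\|,\qquad S(h)_i=0\ \text{ if } h_i=0,$$

is the proximal map of $R/\beta$, so it is firmly nonexpansive. Every block that survives is shortened by exactly $t_i/\beta$. Hence

$$\operatorname{wt}(S(h))\le\beta^2\|h-S(h)\|^2. \tag{5}$$

*Algorithm 1 ([19]):* Given $u^0$, compute for $k=0,1,\dots$

1) $v^{k+1}=S(Hu^k)$;
2) $u^{k+1}=M^{-1}(H^\top v^{k+1}+\eta b)$.

With a fast wavelet transform, one iteration costs $O(N\log N)$ operations.

### B. Elimination of $u$ and optimality conditions

Let $T=HM^{-1}H^\top$ and $Q=I-T$. Solving a least squares problem gives

$$\|d\|_Q^2=\min_h\ \|d-Hh\|^2+\eta\|\Pi h\|^2. \tag{6}$$

Thus $0\preceq Q\preceq I$, and $Q$ is nondecreasing in $\eta$. If $\Pi h=0$, then $QHh=0$. In particular, $\rho(T)=1$ unless all frequencies are sampled.

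Call $x\in\mathbb R^N$ *consistent* if $\Pi x=b$. Fix such an $x$ and put $y=Hx$. Minimizing (2) over $u$ leaves, up to a constant,

$$G(v)=R(v)+\frac\beta2\|v-y\|_Q^2 .$$

Since $Mx=H^\top y+\eta b$, we have for $k\ge1$

$$u^k-x=M^{-1}H^\top(v^k-y),\qquad Hu^k=v^k-Q(v^k-y). \tag{7}$$

Any minimizer $(v^*,u^*)$ of (2) satisfies the same relations, together with $v^*=S(Hu^*)$. Consequently

$$\|u^k-x\|_M=\|v^k-y\|_T,\qquad \|u^k-u^*\|_M=\|v^k-v^*\|_T. \tag{8}$$

By (7), $v^{k+1}$ minimizes the $\beta$-strongly convex function $G+\frac\beta2\|\cdot-v^k\|_T^2$. This gives the usual proximal gradient inequality [2]: for all $v$ and $k\ge1$,

$$G(v^{k+1})-G(v)\le\frac\beta2\big(\|v^k-v\|^2-\|v^{k+1}-v\|^2\big). \tag{9}$$

In particular, $G(v^k)$ and $\|v^k-v^*\|$ are nonincreasing.

Finally, $p^*=\beta(Hu^*-v^*)=\beta Q(y-v^*)$ lies in $\partial R(v^*)$. Hence $\|p_i^*\|\le t_i$ and $\langle p^*,v^*\rangle=R(v^*)$. Expanding the quadratic term of $G$ yields

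$$G(v)-G(v^*)=\sum_i\big(t_i\|v_i\|-\langle p_i^*,v_i\rangle\big)+\frac\beta2\|v-v^*\|_Q^2, \tag{10}$$

where every term is nonnegative.

## III. Convergence analysis

We begin with arbitrary data. For a minimizer $u^*$, the index set in (3) is $E=\{i:\beta\|H_iu^*\|\ge t_i\}$. For $i\in E$, let

$$\mathbf n_i=\frac{H_iu^*}{\|H_iu^*\|},\qquad c_i=\frac{t_i}{\beta\|H_iu^*\|}\in(0,1].$$

Define

$$\Phi(h)=\sum_{i\in E,\ c_i<1}\Big((1-c_i)\|h_i\|^2+c_i\langle\mathbf n_i,h_i\rangle^2\Big)+\sum_{i\in E,\ c_i=1}\langle\mathbf n_i,h_i\rangle_+^2$$

and $\bar q(u^*)=\max\{\Phi(He):\|e\|_M=1\}$.

*Theorem 3.1:* For any data and any $u^0$, Algorithm 1 converges to a minimizer $(v^*,u^*)$ of (2). If it reaches $u^*$ in finitely many steps, put $q(u^0)=0$. Otherwise the limit

$$q(u^0)=\lim_{k\to\infty}\frac{\|u^{k+1}-u^*\|_M}{\|u^k-u^*\|_M}$$

exists. Moreover,

1) $q(u^0)<1$ and $q(u^0)\le\bar q(u^*)\le\rho(T_{EE})\le\sqrt{\rho((T^2)_{EE})}$;
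2) if the minimizer is unique, then $\sup_{u^0}q(u^0)=\bar q(u^*)$.

The inequality $q(u^0)<1$ comes from the known error bound [16], [5]. The additional content is the existence of the limit and its exact worst case, with degenerate blocks ($c_i=1$) allowed. Since $q(u^0)=\lim\|u^k-u^*\|^{1/k}$, a lower bound on it is a lower bound on the q-factor in every norm.

We turn to explicit bounds. The *effective sparsity* of an image $x$ is

$$s_\beta(x)=\sum_i\min\{t_i,\beta\|H_ix\|\}^2=\beta^2\|Hx-S(Hx)\|^2 .$$

It is nondecreasing in $\beta$. It is at most $\operatorname{wt}(Hx)$ and also at most $\beta R(Hx)$, so it accommodates compressible images. It also accommodates noise. The image $x=\bar u+\operatorname{Re}\mathcal F_p^\top\omega$ is consistent, and since $I-S$ is nonexpansive and $\|H\|\le3$,

$$\sqrt{s_\beta(x)}\le\sqrt{s_\beta(\bar u)}+3\beta\|\omega\|. \tag{11}$$

For $s\ge1$ and $0<\kappa<1$, we say that the restricted eigenvalue condition $\mathrm{RE}(s,\kappa)$ holds if

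$$\|d\|_Q^2\ge\kappa\|d\|^2\quad\text{whenever}\quad \operatorname{wt}(d)\le500s/\kappa .$$

*Theorem 3.2:* Assume $\mathrm{RE}(s,\kappa)$, and let $x$ be consistent with $s_\beta(x)\le s$. Then (2) has a unique minimizer, and $\|u^*-x\|_M\le8\sqrt s/(\kappa\beta)$. For any $u^0$, put

$$K=\frac{\beta\|H(u^0-x)\|}{\sqrt s}+\frac{68}\kappa .$$

For all $k\ge K$,

1) $\|v^{k+1}-v^*\|\le(1-\kappa)\|v^k-v^*\|$;
2) $\|u^{k+1}-u^*\|_M\le(1-\kappa)\|u^k-u^*\|_M$;
3) $\|u^k-u^*\|_M\le32(1-\kappa)^{k-K}\sqrt s/(\kappa\beta)$.

The analysis in [19] waits until all blocks outside $E$ vanish. Its bound on the exceptional iterations deteriorates when one of those blocks is close to its threshold. Theorem 3.2 does not wait for this event, and $K$ involves no such margin.

The theorem also quantifies the benefit of doubling $\beta$, as is done in [19, Algorithm 2].

*Corollary 3.3:* Under the assumptions of Theorem 3.2, let $\beta_j=2^{j-J}\beta$ for $0\le j\le J$, where $\beta_0\|H(u^0-x)\|\le52\sqrt s/\kappa$. For $j<J$, run $\lceil28/\kappa\rceil$ warm-started iterations with parameters $\beta_j$ and $\lambda_j\ge\eta\beta_j$, for instance $\lambda_j=\lambda$. The output $u$ of stage $j$ satisfies

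$$\|H(u-x)\|\le\frac{26\sqrt s}{\kappa\beta_j}.$$

In the last stage, with parameters $\beta$ and $\lambda$, Theorem 3.2 holds with $K\le120/\kappa$.

## IV. Sampling results

### A. General description

On the torus $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, let

$$\chi(\vartheta)=1+4\sin^2\pi\vartheta_1+4\sin^2\pi\vartheta_2 .$$

The Fourier symbol of $H^\top H$ is $\chi_\xi=\chi(\xi/n)$. It lies in $[1,9]$ and has mean $5$ over $\xi\in\mathbb Z_n^2$, which explains the constants in (4).

The matrix $A=\mathcal F(H^\top H)^{-1/2}H^\top$ has orthonormal rows, and $T=A^\top\operatorname{diag}\big(\chi_\xi/(\chi_\xi+\eta1_\Omega(\xi))\big)A$. Therefore

$$\|d\|_Q^2=\|d\|^2-\|Ad\|^2+\sum_{\xi\in\Omega}\frac\eta{\chi_\xi+\eta}|(Ad)_\xi|^2. \tag{12}$$

Following Krahmer and Ward [9], we use the local coherences $\mu_\xi=\max_j|(\mathcal F\Psi)_{\xi j}|\ge N^{-1/2}$, and we put $\Lambda=\sum_\xi\mu_\xi^2$. For the bivariate Haar basis, with $n$ a power of two,

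$$\Lambda\le7\log N. \tag{13}$$

An estimate of this order is due to [9]. A short proof is included in Appendix C.

A pattern is *drawn with probabilities* $\nu_\xi=\nu_{-\xi}\in(0,1]$ if each set $\{\xi,-\xi\}$ is included independently with probability $\nu_\xi$.

*Lemma 4.1:* There is a constant $C_\tau$, depending only on $\tau$, with the following property. Let $\Psi$ be any real orthogonal matrix, $r\ge1$ and $0<\varepsilon\le1/2$. Draw $\Omega$ with probabilities

$$\nu_\xi\ge\min\{1,L\mu_\xi^2\},\qquad\text{where } L\ge C_\tau\varepsilon^{-2}r\log^4N,$$

and let $\gamma=\min_\xi\nu_\xi\eta/(\chi_\xi+\eta)$. With probability at least $1-\exp(-\log^4N)$,

$$\|d\|_Q^2\ge(1-\varepsilon)\gamma\|d\|^2\quad\text{whenever}\quad\operatorname{wt}(d)\le r.$$

### B. The optimal factor

Let $q_{\max}(\Omega,s)$ be the supremum of $q(u^0)$ over all starting points and all exact data $f_p=\mathcal F_p\bar u$ with $\bar u$ $s$-sparse. Call $\Omega$ *$s$-admissible* if, for all such data,

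- $\bar u$ is the only minimizer of $R(Hu)$ subject to $\mathcal F_pu=f_p$, and
- problem (2) has a unique minimizer.

A lower bound needs some requirement of this kind: the empty pattern has $q_{\max}=0$ and recovers nothing. For $0<\delta\le1$, put

$$\gamma_*=\min\Big\{\frac{\delta\eta}{\eta+5},\ \frac\eta{\eta+9}\Big\},$$

so that $1-\gamma_*$ is the number (4).

*Theorem 4.2:* Let $\Psi$ be the Haar basis and $0<\varepsilon\le1/2$. There are constants $c=c(\tau)>0$ and $C_1=C_1(\varepsilon,\eta,\tau)$ for which the following hold.

1) Let $1\le s\le c\,\varepsilon^3\delta\gamma_*N/\log^5N$, and draw $\Omega$ with probabilities

$$\nu_\xi=\min\Big\{1,\ \Big(1-\frac\varepsilon2\Big)\gamma_*\frac{\chi_\xi+\eta}\eta+\frac{\varepsilon\delta N}{4\Lambda}\mu_\xi^2\Big\}. \tag{14}$$

With probability at least $1-2\exp(-\log^4N)$, the pattern has $|\Omega|\le\delta N$, is $s$-admissible, and satisfies $\mathrm{RE}(s,(1-\varepsilon)\gamma_*)$. On this event, Theorem 3.2 and Corollary 3.3 hold with $\kappa=(1-\varepsilon)\gamma_*$, simultaneously for all data that have a consistent $x$ with $s_\beta(x)\le s$. In particular,

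$$q_{\max}(\Omega,s)\le1-(1-\varepsilon)\gamma_* .$$

2) Let $n\ge C_1$ and $s\ge C_1\log N$. Every $s$-admissible pattern with $|\Omega|\le\delta N$ satisfies

$$q_{\max}(\Omega,s)\ge1-(1+\varepsilon)\gamma_* .$$

Consequently, fix $\tau,\lambda,\beta,\delta$ and let $N\to\infty$ with

$$s/\log N\to\infty,\qquad s\log^5N/N\to0. \tag{15}$$

Then the minimum of $q_{\max}(\Omega,s)$ over $s$-admissible patterns with $|\Omega|\le\delta N$ tends to (4).

The range (15) covers piecewise constant images with $O(n)$ edge pixels. Each dyadic square on which such an image is not constant contains an edge pixel, so the image is $O(n\log n)$-sparse.

For $\eta\ge1$ we have $\gamma_*\ge\delta/10$. Under the assumptions of part 1, Corollary 3.3 then uses $O(1/\delta)$ iterations per doubling of $\beta$ and per digit of $u^*$. If $\bar u$ is $s$-sparse, the data are exact and $\lambda_j=\eta\beta_j$, the same count per digit applies to $\bar u$ itself. At fixed $\delta$, this removes the growth with $N$ from the count in [13]. That result, on the other hand, needs fewer samples and is preferable for very small $\delta$.

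### C. Comparison with other densities

*Theorem 4.3:* Let $\Psi$ be the Haar basis, fix $\tau,\lambda,\beta$, and assume (15). Let $\nu:\mathbb T^2\to(0,1]$ be continuous and even, and draw $\Omega$ with probabilities

$$\nu_\xi=\min\{1,\ \nu(\xi/n)+(sN\log^3N)^{1/2}\mu_\xi^2\}.$$

Then, in probability, $|\Omega|/N\to\int\nu$ and

$$q_{\max}(\Omega,s)\to1-\min_{\vartheta}\frac{\lambda\,\nu(\vartheta)}{\lambda+\beta\chi(\vartheta)} .$$

The uniform profile $\nu\equiv\delta$ thus gives $1-\delta\lambda/(\lambda+9\beta)$, which exceeds (4) for every $\delta<1$. A nonconstant profile with the same mean that is smallest at the highest frequency is slower still. Apart from its low-frequency supplement, the density (14) increases with frequency. This comparison concerns speed only, and does not rank the patterns by image quality.

## V. Conclusion

For images that are sparse in the gradient and the Haar basis, in the range (15), the solution-dependent factor (3) can be replaced asymptotically by the closed form (4). An explicit random pattern attains it after an explicit number of iterations, and no admissible pattern of the same size does asymptotically better.

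The factor (4) refers to Algorithm 1 and the penalty problem (2). Its lower bound uses images of large amplitude, which by scaling corresponds to large $\beta$ at fixed $\eta$. The upper bound allows noise with $\beta^2\|\omega\|^2=O(s)$, by (11). It does not cover a fixed noise level per sample as $N\to\infty$, or the radial patterns used in the experiments of [19]. The numerical constants and the power of the logarithm have not been optimized.

## Appendix A. Proof of Theorem 3.1

*Summability of the errors.* We recall the error bound argument of [16], [5]. Let $V^*$ be the set of minimizers of $G$, and fix $v^*\in V^*$. In (10), let $\mathcal C_i=\{0\}$ if $\|p_i^*\|<t_i$, and $\mathcal C_i=\mathbb R_+p_i^*$ otherwise. Then

$$V^*=\{v:\ v_i\in\mathcal C_i\ \forall i,\ Qv=Qv^*\}.$$

On a bounded set, the $i$th term of (10) is at least a positive multiple of $\operatorname{dist}^2(v_i,\mathcal C_i)$. In the first case it is at least $(t_i-\|p_i^*\|)\|v_i\|$. In the second case, for $v_i\ne0$, it equals

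$$\frac{t_i}{2\|v_i\|}\big\|v_i-\|v_i\|p_i^*/t_i\big\|^2 .$$

By Hoffman's bound [8], the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the sum of the distances to them. Thus, on each ball around $v^*$, there is $c'>0$ with

$$G(v)-G(v^*)\ge\frac{c'\beta}2\operatorname{dist}^2(v,V^*).$$

The iterates remain in any such ball that contains $v^1$. Taking $v$ in (9) to be the projection of $v^k$ on $V^*$ gives

$$(1+c')\operatorname{dist}^2(v^{k+1},V^*)\le\operatorname{dist}^2(v^k,V^*). \tag{16}$$

Distances to points of $V^*$ do not increase, so $\|v^j-v^k\|\le2\operatorname{dist}(v^k,V^*)$ for $j\ge k$. Hence $v^k$ converges geometrically to a minimizer, which we now call $v^*$. By (8), $e^k=u^k-u^*$ also tends to zero geometrically.

*Existence of the limit.* The function $\Phi$ is convex, continuously differentiable and positively homogeneous of degree two. Blockwise expansion gives

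$$S(Hu^*+h)=v^*+\tfrac12\nabla\Phi(h)+O(\|h\|^2).$$

For $i\notin E$ or $c_i<1$, this is Taylor's formula. For $c_i=1$, it follows from

$$\|H_iu^*+h_i\|-t_i/\beta=\langle\mathbf n_i,h_i\rangle+O(\|h_i\|^2)$$

and the fact that the direction of $H_iu^*+h_i$ is $\mathbf n_i+O(\|h_i\|)$. Since $S$ and $\nabla\Phi$ are Lipschitz, the estimate holds for all $h$. With $B(e)=\frac12M^{-1}H^\top\nabla\Phi(He)$, there is therefore a constant $C$ such that

$$\|e^{k+1}-B(e^k)\|_M\le C\|e^k\|_M^2,\qquad k\ge0. \tag{17}$$

Euler's identity and convexity give $\alpha^2\Phi(h')\ge\alpha\langle\nabla\Phi(h),h'\rangle-\Phi(h)$ for all $\alpha>0$. Optimizing in $\alpha$, and using Euler's identity again, we get

$$\langle B(e),e'\rangle_M\le\sqrt{\Phi(He)\Phi(He')},\qquad\langle B(e),e\rangle_M=\Phi(He).$$

Suppose no $e^k$ vanishes, and put

$$a_k=\frac{\Phi(He^k)}{\|e^k\|_M^2},\qquad r_k=\frac{\|e^{k+1}\|_M}{\|e^k\|_M}.$$

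Pairing $e^{k+1}-B(e^k)$ with $e^k$ and with $e^{k+1}$, and using (17), we obtain

$$a_k-C\|e^k\|_M\le r_k\le\tfrac12(a_k+a_{k+1})+C\|e^k\|_M. \tag{18}$$

Hence $a_{k+1}\ge a_k-4C\|e^k\|_M$. This is a perturbed form of the monotonicity in the nonlinear power method [3]. The errors are summable and $0\le a_k\le\bar q(u^*)$, so $a_k$ converges. By (18), $r_k$ has the same limit. The limit is at most $\bar q(u^*)$, and geometric decay makes it less than one.

Since $\Phi(h)\le\|h_E\|^2$, we have $\bar q(u^*)\le\rho(H_EM^{-1}H_E^\top)=\rho(T_{EE})$. Also $(T_{EE})^2\preceq(T^2)_{EE}$. This proves assertion 1.

*Sharpness.* Let the minimizer be unique. We may assume $\bar q(u^*)>0$. Take a maximizer $e$ in the definition of $\bar q(u^*)$, and let $u^0=u^*+\alpha e$ with $0<\alpha\le1$. Then $\|v^1-v^*\|\le\alpha$, and (16) gives $\sum_k\|e^k\|_M\le C'\alpha$ with $C'$ independent of $\alpha$.

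Let $5CC'\alpha<\bar q(u^*)$. If $e^0,\dots,e^k$ are nonzero, the estimates above give

$$r_k\ge a_k-C\|e^k\|_M\ge\bar q(u^*)-5CC'\alpha>0 .$$

By induction no error vanishes, and $q(u^0)\ge\bar q(u^*)-5CC'\alpha$. Letting $\alpha\to0$ proves assertion 2. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Put $\sigma=\sqrt{s/\kappa}\ge\sqrt s$.

*Step 1: growth of $R$.* Let $d\ne0$ and $\theta=R(d)/(64\sigma^2)$. Write $d=d'+d''$, where $d'$ keeps the blocks with $\|d_i\|>\theta t_i$. Then

$$\operatorname{wt}(d')\le R(d)/\theta=64\sigma^2,\qquad\|d''\|\le\sqrt{\theta R(d)}=R(d)/(8\sigma).$$

Applying $\mathrm{RE}(s,\kappa)$ to $d'$ gives

$$\|d\|\le\frac{\|d\|_Q+\|d''\|}{\sqrt\kappa}+\|d''\|\le\frac{\|d\|_Q}{\sqrt\kappa}+\frac{R(d)}{4\sqrt s}.$$

If $\operatorname{wt}(v)\le s$, the triangle and Cauchy–Schwarz inequalities give $R(v+d)-R(v)\ge R(d)-2\sqrt s\|d\|$. Therefore

$$R(v+d)-R(v)\ge2\sqrt s\|d\|-4\sigma\|d\|_Q\qquad\text{if }\operatorname{wt}(v)\le s. \tag{19}$$

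*Step 2: the minimizer.* Let $\bar v=S(y)$ and $\bar p=\beta(y-\bar v)$. By (5), $\operatorname{wt}(\bar v)\le\|\bar p\|^2=s_\beta(x)\le s$. For any $v$, write

$$X=\beta\|v-\bar v\|,\qquad a=\beta\|v-\bar v\|_Q .$$

The quadratic part of $\beta(G(v)-G(\bar v))$ equals $a^2/2-\beta\langle\bar p,Q(v-\bar v)\rangle$, which is at least $a^2/2-\sigma a$. Together with (19), this gives

$$\beta\big(G(v)-G(\bar v)\big)\ge2\sqrt sX+\frac{a^2}2-5\sigma a\ge2\sqrt sX-\frac{25}2\sigma^2. \tag{20}$$

At a minimizer the left side is nonpositive, so $a\le10\sigma$ and $X\le7\sqrt s/\kappa$. Since $p^*=Q\bar p-\beta Q(v^*-\bar v)$, it follows with (5) that

$$\beta\|v^*-\bar v\|\le7\sqrt s/\kappa,\qquad\|p^*\|\le11\sigma,\qquad\operatorname{wt}(v^*)\le121\sigma^2. \tag{21}$$

By (10), the difference of two minimizers of $G$ lies in $\ker Q$. Its weight is at most $242\sigma^2$, so it vanishes by $\mathrm{RE}(s,\kappa)$. Thus $v^*$ is unique, and so is $u^*$. Moreover,

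$$\|u^*-x\|_M\le\|v^*-y\|\le8\sqrt s/(\kappa\beta).$$

*Step 3: approach from an arbitrary point.* Let $X_k=\beta\|v^k-\bar v\|$. By (9) and (20),

$$X_k^2-X_{k+1}^2\ge4\sqrt sX_{k+1}-25\sigma^2.$$

If $X_{k+1}>25\sqrt s/\kappa$, the right side is at least $3\sqrt sX_{k+1}\ge2\sqrt sX_{k+1}+s$. In that case $X_{k+1}\le X_k-\sqrt s$. By induction, and since $S$ is nonexpansive,

$$X_k\le\max\{X_1-(k-1)\sqrt s,\ 25\sqrt s/\kappa\},\qquad X_1\le\beta\|H(u^0-x)\|. \tag{22}$$

For $k_1=1+\lceil X_1/\sqrt s\rceil$, (21) and (22) give

$$\beta\|v^{k_1}-v^*\|\le32\sqrt s/\kappa. \tag{23}$$

*Step 4: the iterates become sparse.* Sum (9) with $v=v^*$, starting at $k_1$, and use the monotonicity of $G(v^k)$. For $k\ge k_1+64/\kappa$,

$$\beta\big(G(v^k)-G(v^*)\big)\le\frac{512s}{\kappa^2(k-k_1)}\le8\sigma^2.$$

Then (9) with $v=v^k$ gives $\beta\|v^{k+1}-v^k\|\le4\sigma$, and (10) gives $\beta\|v^k-v^*\|_Q\le4\sigma$. By (7),

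$$\beta(Hu^k-v^{k+1})=\beta(v^k-v^{k+1})-\beta Q(v^k-v^*)+p^*.$$

This vector has norm at most $19\sigma$, so $\operatorname{wt}(v^{k+1})\le361\sigma^2$ by (5).

Let $k_2=k_1+\lceil64/\kappa\rceil+1$, and note that $k_2\le X_1/\sqrt s+64/\kappa+4\le K$. For every $k\ge k_2$, the error $d^k=v^k-v^*$ has weight at most $482\sigma^2$. Hence $\mathrm{RE}(s,\kappa)$ gives

$$\|d^k\|_T^2\le(1-\kappa)\|d^k\|^2. \tag{24}$$

*Step 5: contraction.* Since $H(u^k-u^*)=Td^k$ and $S$ is firmly nonexpansive,

$$\|d^{k+1}\|^2\le\langle d^{k+1},Td^k\rangle\le\|d^{k+1}\|_T\|d^k\|_T .$$

Let $k\ge k_2$. Using (24) on the right gives assertion 1. Using it on the left gives $\|d^{k+1}\|_T\le(1-\kappa)\|d^k\|_T$, which is assertion 2 by (8). Assertion 3 follows from $\|d^k\|\le(1-\kappa)^{k-k_2}\|d^{k_1}\|$ and (23). ∎

*Proof of Corollary 3.3.* Both assumptions persist at every stage, because $s_{\beta_j}(x)\le s$ and $Q$ is nondecreasing in $\eta$. Suppose the input $u$ of stage $j<J$ satisfies $\beta_j\|H(u-x)\|\le52\sqrt s/\kappa$. For $k=\lceil28/\kappa\rceil$ we have $k-1\ge27/\kappa$, so (22) gives $X_k\le25\sqrt s/\kappa$. By (8),

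$$\beta_j\|H(u^k-x)\|\le\beta_j\|v^k-y\|\le X_k+\sqrt s\le26\sqrt s/\kappa .$$

This is the claimed bound, and it is also the required input bound for stage $j+1$. At stage $J$ it gives $K\le(52+68)/\kappa$. ∎

## Appendix C. Proofs of Lemma 4.1 and (13)

For a Hermitian matrix $Y$, let $\|Y\|_{(\ell)}$ be the supremum of $|d^\top Yd|$ over complex unit vectors with at most $\ell$ nonzero entries. In this appendix, $C$ denotes absolute constants. We use two published results.

(a) *Rudelson–Vershynin inequality* ([14]; complex form in [6, Lemma 12.36]). Let $h_1,\dots,h_m\in\mathbb C^{m'}$ satisfy $\|h_j\|_\infty\le b_0$, and let $\ell\le m$. For independent uniform signs,

$$\mathbb E\Big\|\sum_j\pm h_jh_j^\top\Big\|_{(\ell)}\le Cb_0\sqrt\ell\,\log(4\ell)\sqrt{\log(8m')\log(9m)}\ \Big\|\sum_jh_jh_j^\top\Big\|_{(\ell)}^{1/2}.$$

(b) *Talagrand's inequality*, in the form given by Massart [12]. Let $Y_j(d)$ be independent centered processes on a countable index set, with $|Y_j(d)|\le b_1$ and $\sup_d\sum_j\operatorname{Var}Y_j(d)\le V$. Then $Z=\sup_d|\sum_jY_j(d)|$ satisfies

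$$\mathbb P\big(Z>2\mathbb EZ+C(\sqrt{Vt}+b_1t)\big)\le e^{-t},\qquad t>0.$$

*Proof of Lemma 4.1.* A vector of weight at most $r$ has at most

$$\ell=\min\{3N,\lceil2r/\min(1,\tau^2)\rceil\}$$

nonzero entries.

The entries in row $\xi$ of $A$ have modulus at most $\mu_\xi$. For the wavelet columns, this follows from $\chi_\xi\ge1$. The remaining entries have modulus at most $N^{-1/2}$, because the symbol of each difference operator is bounded in modulus by $\sqrt{\chi_\xi}$.

Choose one representative $\xi$ from each set $\{\xi,-\xi\}$ with $\nu_\xi<1$. Let $m_\xi\in\{1,2\}$ be the size of the set, and let $\zeta_\xi$ be the indicator that it is sampled. Let $h_\xi^\top$ be row $\xi$ of $A$ multiplied by $\sqrt{m_\xi/\nu_\xi}$. With sums over the representatives,

$$\|h_\xi\|_\infty^2\le2/L,\qquad\sum\nu_\xi h_\xi h_\xi^\top\preceq2I.$$

Put $Z=\|\sum(\zeta_\xi-\nu_\xi)h_\xi h_\xi^\top\|_{(\ell)}$. Symmetrize, and apply (a) conditionally to the vectors $\zeta_\xi h_\xi$, padded with zero vectors so that $m=m'=3N$. By Jensen's inequality,

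$$\mathbb EZ\le\theta\sqrt{\mathbb EZ+2},\qquad\theta=C\sqrt{\ell/L}\,\log^2N .$$

If $\theta\le1$, this implies $\mathbb EZ\le2$, and then $\mathbb EZ\le2\theta$.

Apply (b) on a countable dense set of $\ell$-sparse unit vectors, with $b_1=2\ell/L$, $V=2b_1$ and $t=\log^4N$. For $C_\tau$ large enough, we get $Z\le\varepsilon$ with the stated probability.

For real $d$ we have $|(Ad)_{-\xi}|=|(Ad)_\xi|$, and frequencies with $\nu_\xi=1$ are always sampled. Thus, if $Z\le\varepsilon$ and $\operatorname{wt}(d)\le r$,

$$\sum_{\xi\in\Omega}|(Ad)_\xi|^2/\nu_\xi\ge\|Ad\|^2-\varepsilon\|d\|^2 .$$

Insert this in (12), using $\eta/(\chi_\xi+\eta)\ge\gamma/\nu_\xi$. Since $\|Ad\|\le\|d\|$ and $\gamma<1$,

$$\|d\|_Q^2\ge\|d\|^2-(1-\gamma)\|Ad\|^2-\gamma\varepsilon\|d\|^2\ge(1-\varepsilon)\gamma\|d\|^2.\qquad∎$$

*Proof of (13).* Each Haar function is a tensor product of two unit vectors. Each factor $h$ has entries $\pm l^{-1/2}$ on an interval of length $l$, with at most one sign change, and vanishes elsewhere. The length $l$ is the same for both factors.

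Directly, $|\hat h(j)|\le\sqrt{l/n}$. The cyclic variation of $h$ is at most $4l^{-1/2}$, and $|1-e^{2\pi\mathrm ij/n}|\ge4|j|/n$ for $|j|\le n/2$. Summation by parts gives $|\hat h(j)|\le\sqrt{n/l}/|j|$ for $0<|j|\le n/2$.

Using one bound for each factor, we get $\mu_\xi\le1/\max\{1,\|\xi\|_\infty\}$ for $\xi\in(-n/2,n/2]^2$. Hence $\Lambda\le1+\sum_{j\le n/2}8/j\le7\log N$. ∎

## Appendix D. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2, part 1.* The mean of $\chi_\xi$ is $5$, so (14) gives $\mathbb E|\Omega|\le(1-\varepsilon/4)\delta N$. The variable $|\Omega|$ is a sum of independent variables in $[0,2]$. By Bernstein's inequality,

$$\mathbb P(|\Omega|>\delta N)\le\exp(-c'\varepsilon^2\delta N)$$

for an absolute $c'>0$. The assumption on $s$ implies $\varepsilon^2\delta N\ge c^{-1}\log^5N$. This probability is therefore at most $\exp(-\log^4N)$ when $c$ is small.

Since $\gamma_*(\chi_\xi+\eta)/\eta\le1$, we have $\nu_\xi\eta/(\chi_\xi+\eta)\ge(1-\varepsilon/2)\gamma_*$ for all $\xi$. Apply Lemma 4.1 with accuracy $\varepsilon/2$ and

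$$L=\frac{\varepsilon\delta N}{4\Lambda},\qquad r=\frac{500s}{(1-\varepsilon)\gamma_*}\le\frac{1000s}{\gamma_*}.$$

By (13), its condition on $L$ holds when $c$ is small. As $(1-\varepsilon/2)^2\ge1-\varepsilon$, we obtain $\mathrm{RE}(s,(1-\varepsilon)\gamma_*)$.

It remains to see that $\mathrm{RE}(s,\kappa)$ implies admissibility. Let $\bar u$ be $s$-sparse. Theorem 3.2 with $x=\bar u$ gives uniqueness in (2) and $q(u^0)\le1-\kappa$. If $h\ne0$ and $\Pi h=0$, then $QHh=0$, and (19) gives $R(H\bar u+Hh)>R(H\bar u)$. ∎

The lower bounds rest on the following lemma.

*Lemma D.1:* If $\Omega$ is $s$-admissible and $g\ne0$ is $s$-sparse, then $q_{\max}(\Omega,s)\ge1-\Gamma(g)$, where $\hat g=\mathcal Fg$ and

$$\Gamma(g)=\frac{\|Hg\|_Q^2}{\|Hg\|^2}=\frac{\sum_{\xi\in\Omega}\frac\eta{\chi_\xi+\eta}\chi_\xi|\hat g_\xi|^2}{\sum_\xi\chi_\xi|\hat g_\xi|^2}. \tag{25}$$

*Proof.* The second expression follows from (12), since $(AHg)_\xi=\sqrt{\chi_\xi}\,\hat g_\xi$.

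Let $(v_\alpha,u_\alpha)$ minimize (2) for the exact data of $\alpha g$, and let $\alpha\to\infty$. Comparison with the point $(\alpha Hg,\alpha g)$ gives

$$R(v_\alpha)+\frac\beta2\|v_\alpha-Hu_\alpha\|^2+\frac\lambda2\|\Pi(u_\alpha-\alpha g)\|^2\le\alpha R(Hg).$$

So $u_\alpha/\alpha$ is bounded, and each of its cluster points $g'$ satisfies $\Pi g'=\Pi g$ and $R(Hg')\le R(Hg)$. By admissibility, $u_\alpha/\alpha\to g$.

Let $d=Hg$, and let $\mathcal I$ be the set of its nonzero blocks. For $i\in\mathcal I$ we have $\|H_iu_\alpha\|\to\infty$, and hence $c_i\to0$. The function $\Phi$ at $u_\alpha$ therefore satisfies $\Phi(h)\ge(1-o(1))\|h_{\mathcal I}\|^2$.

Take $e=M^{-1}H^\top d$. Then

$$He=Td,\qquad\|e\|_M^2=\|d\|_T^2>0,\qquad\|(Td)_{\mathcal I}\|\ge\|d\|_T^2/\|d\|,$$

the last by the Cauchy–Schwarz inequality. Thus

$$\bar q(u_\alpha)\ge(1-o(1))\frac{\|d\|_T^2}{\|d\|^2}=(1-o(1))(1-\Gamma(g)).$$

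The minimizer is unique, so assertion 2 of Theorem 3.1 completes the proof. ∎

*Test images.* Let $P\ne0$ be a real even trigonometric polynomial on $\mathbb T^2$, of degree at most $l$ in each variable. For $n>2l$, its coefficients form a real image $g_P$ with $\hat g_P(\xi)=P(\xi/n)/n$, supported on at most $(2l+1)^2$ pixels. Each pixel affects at most three gradient blocks and $3\log_2n+1$ Haar coefficients. Hence $g_P$ is $C(P,\tau)\log N$-sparse.

Every continuous real even function on $\mathbb T^2$ is a uniform limit of real even trigonometric polynomials. Let $w$ be continuous and even. Approximating an even bump function concentrated near the minimizers of $w$ shows that

$$\inf_P\frac{\int w\chi P^2}{\int\chi P^2}=\min w. \tag{26}$$

*Proof of Theorem 4.2, part 2.* We use two test images, chosen independently of $\Omega$, $\delta$ and $n$.

The first makes all samples equally useful. Approximating a constant multiple of $\sqrt{(\chi+\eta)/\chi}$, choose $P_1$ with

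$$\chi+\eta\le\chi P_1^2\le(1+\varepsilon/2)(\chi+\eta).$$

For $g_{P_1}$, the denominator in (25) is at least $\eta+5$. Each term of the numerator is at most $(1+\varepsilon/2)\eta/N$. Wherever the samples are placed,

$$\Gamma(g_{P_1})\le(1+\varepsilon/2)\frac{\delta\eta}{\eta+5}.$$

For the second, use (26) with $w=\eta/(\chi+\eta)$ to choose $P_2$ whose quotient is less than $(1+\varepsilon/2)\eta/(\eta+9)$. Extend the numerator of (25) to all frequencies. Both sums are then Riemann sums, so for large $n$ and every $\Omega$,

$$\Gamma(g_{P_2})\le(1+\varepsilon/2)\frac\eta{\eta+9}.$$

For $C_1$ large enough, both images are $s$-sparse. Lemma D.1 gives $q_{\max}(\Omega,s)\ge1-(1+\varepsilon/2)\gamma_*$, which implies part 2.

Under (15), both parts apply for each fixed $\varepsilon$ once $N$ is large. This gives the limit (4). ∎

*Proof of Theorem 4.3.* Let $w=\nu\eta/(\chi+\eta)$, $\gamma_\nu=\min w$ and $L=(sN\log^3N)^{1/2}$. By (13) and (15),

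$$L\Lambda=o(N),\qquad L/(s\log^4N)\to\infty .$$

For continuous $f$, the variable $N^{-1}\sum_{\xi\in\Omega}f(\xi/n)$ thus has mean tending to $\int\nu f$ and variance $O(1/N)$. Taking $f=1$ gives the limit of $|\Omega|/N$.

Fix $0<\varepsilon\le1/2$. By Lemma 4.1, $\mathrm{RE}(s,(1-\varepsilon)\gamma_\nu)$ holds with probability tending to one. On that event, $\Omega$ is $s$-admissible and $q_{\max}(\Omega,s)\le1-(1-\varepsilon)\gamma_\nu$.

By (26), choose $P$ with quotient less than $\gamma_\nu+\varepsilon$. Taking $f=\eta\chi P^2/(\chi+\eta)$ shows that $\Gamma(g_P)$ converges in probability to this quotient. For large $N$ the image $g_P$ is $s$-sparse. Lemma D.1 then gives $q_{\max}(\Omega,s)\ge1-\gamma_\nu-\varepsilon$ with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*, Ann. Statist., vol. 40, pp. 2452–2482, 2012.

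[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imag. Sci., vol. 2, pp. 183–202, 2009.

[3] D. W. Boyd, *The power method for $\ell^p$ norms*, Linear Algebra Appl., vol. 9, pp. 95–101, 1974.

[4] L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, Math. Comp., vol. 85, pp. 209–238, 2016.

[5] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., vol. 43, pp. 919–948, 2018.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] E. Gil Torres, M. Jacobs, and X. Zhang, *Asymptotic linear convergence of ADMM for isotropic TV norm compressed sensing*, arXiv:2505.01240.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.

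[9] F. Krahmer and R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process., vol. 23, pp. 612–622, 2014.

[10] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., vol. 27, pp. 408–437, 2017.

[11] M. Lustig, D. Donoho, and J. Pauly, *Sparse MRI: The application of compressed sensing for rapid MR imaging*, Magn. Reson. Med., vol. 58, pp. 1182–1195, 2007.

[12] P. Massart, *About the constants in Talagrand's concentration inequalities for empirical processes*, Ann. Probab., vol. 28, pp. 863–884, 2000.

[13] M. Neyra-Nesterenko and B. Adcock, *NESTANets: Stable, accurate and efficient neural networks for analysis-sparse inverse problems*, arXiv:2203.00804.

[14] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., vol. 61, pp. 1025–1045, 2008.

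[15] S. Tao, D. Boley, and S. Zhang, *Local linear convergence of ISTA and FISTA on the LASSO problem*, SIAM J. Optim., vol. 26, pp. 313–336, 2016.

[16] P. Tseng, *Approximation accuracy, gradient methods, and error bound for structured convex optimization*, Math. Program., vol. 125, pp. 263–295, 2010.

[17] Y. Wang, J. Yang, W. Yin, and Y. Zhang, *A new alternating minimization algorithm for total variation image reconstruction*, SIAM J. Imag. Sci., vol. 1, pp. 248–272, 2008.

[18] L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, SIAM J. Optim., vol. 23, pp. 1062–1091, 2013.

[19] J. Yang, Y. Zhang, and W. Yin, *A fast TVL1-L2 minimization algorithm for signal reconstruction from partial Fourier data*, CAAM technical report, Rice University, 2008.
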